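# On-line learning with binary weights in stretched exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $N$-dimensional Ising perceptron is learned on-line by a student with binary weights and no other memory. The update rule must respect the permutation and gauge symmetries of the problem and is otherwise arbitrary. For Gaussian inputs and a noiseless teacher, the best time-dependent rule needs $\exp((1+o(1))\sqrt N)$ examples to reach any fixed positive overlap. For time-independent rules the optimal coefficient of $\sqrt N$ solves a differential equation, and rises from 1 at small overlap to about 1.49 at perfect learning. For time-dependent rules and overlaps below 1, we find the exponent for all inputs with i.i.d. symmetric unbounded components having finite moments. With Gaussian inputs, any fixed rate of label noise makes the time at least exponential in $N$.

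A perceptron with binary weights is cheap to store but hard to train. In batch mode the examples can be kept until they have been turned into a weight vector. In on-line mode, whatever is to be remembered of an example must be written into the weights at once.

The standard fast on-line algorithms therefore give each synapse a hidden continuous or many-valued variable and clip it [1–3]. For stochastic rounding, which does without one, the known guarantees stop at an error floor set by the lattice spacing [4,5].

Kinzel and Urbanczik [6] gave a general argument against learning with two states per synapse. Averaging over all teachers with a given overlap, they found that on a typical example every flip lowers the expected overlap. They also argued that the exceptional inputs are exponentially rare in $N$. It does not seem to have been asked whether a student can learn from the exceptions alone, and how long this takes. We show that for Gaussian inputs the exceptions are only as rare as $e^{-c\sqrt N}$ and suffice for perfect learning, and we find the optimal exponent. The idea of waiting for rare, very informative observations is due to Hellman and Cover [7]. The value of examples on which the student is confidently wrong is known from continuous couplings [8].

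The teacher $B$ is uniform on $\{-1,1\}^N$, and the student $J\in\{-1,1\}^N$ starts from a fixed vector. Their overlap is $R=B\cdot J/N$. Each input $\xi$ has i.i.d. components, which are symmetric and unbounded, with unit variance and all moments finite. The label is $\sigma=\operatorname{sign}(B\cdot\xi)$, with ties broken by a fair coin. Given $(J,\xi,\sigma)$, the rule chooses a set $A$ of sites, possibly using fresh randomness, and flips them.

We consider *symmetric* rules. For these, the law of $A$ is unchanged when $J_i$ and $\xi_i$ change sign together, and it is permuted along with the sites. For such rules the average over teachers used in [6] is exact. The same symmetry defines unbiased black-box search [9]. Some restriction is needed, since a rule free to treat $J$ as an arbitrary bit string could keep Hebbian counters in one half of it to learn the other half.

Let $T(R)$ be the least number of examples after which some symmetric rule has overlap at least $R$ with probability at least $1/2$. Here the rule may depend on time. Let $T_0(R)$ be the same quantity for time-independent rules. Put

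$$\Lambda=-\ln E\exp\left(-\frac{N}{2\xi_1^2}\right).\tag{1}$$

For Gaussian inputs $\Lambda=\sqrt N$ exactly. For a tail $\exp(-|\xi_1|^p)$, $\Lambda$ is of order $N^{p/(p+2)}$. We prove three statements, for fixed $R$ and $N\to\infty$.

**1.** For every input distribution as above and $0<R<1$,

$$\ln T(R)=(1+o(1))\Lambda.\tag{2}$$

For Gaussian inputs this also holds at $R=1$.

**2.** For Gaussian inputs and $0<h\le\infty$,

$$\ln T_0(\tanh h)=(I(h)+o(1))\sqrt N,\tag{3}$$

where

$$\frac{dI}{dh}=\tanh h\,\left(I-\sqrt{I^2-u^2}\right),\qquad u(h)=\frac h{\sinh h},\qquad I(0)=1.\tag{4}$$

**3.** Let the inputs be Gaussian and let each label be inverted independently with a fixed probability $\nu\in(0,1/2)$. Then $T(R)\ge e^{cN}$ for every $R>0$, with $c=c(R,\nu)>0$.

Write $G(I,u)=I-\sqrt{I^2-u^2}$. This decreases in $I$, so (4) has a unique solution, which is increasing. From $(I^2)'\le2u^2\tanh h$ we get $I(\infty)^2\le1+\frac74\zeta(3)$, so $I(\infty)<1.8$. Numerical integration gives $I(\infty)\approx1.49$.

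We first pass to gauge invariant variables,

$$S_j=B_jJ_j,\qquad y_j=\sigma\xi_jJ_j,\qquad X=S\cdot y,\qquad S_A=\sum_{j\in A}S_j .$$

Let $\mu$ be the law of $\xi$, and let $\theta$ be the step function with $\theta(0)=1/2$. Given $S$, the vector $y$ has law $2\theta(X)\mu(dy)$, and $\sigma$ is an independent fair coin. A symmetric rule sees only $y$ and independent randomness. The overlap is thus a Markov chain, whose transition probabilities may be averaged over the *shell* $\sum S_j=NR$.

Let $Q(R,y)$ be the shell average of $\theta(X)$. Let $\langle\cdot\rangle$ denote the normalized average over the shell with weight $\theta(X)$. The central inequality of [6] is $\langle S_i\rangle\ge0$.

Unboundedness gives $\Lambda=o(N)$, and finiteness of the moments gives $\ln N=o(\Lambda)$. Define

$$x=\sqrt{N/\Lambda},\qquad m=-\frac xN\sum_jy_j,\qquad z=\frac1x\max_j|y_j|,$$

so that $1\ll x\ll\sqrt N$. The student has made a mistake when $m>0$.

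Fix $K\ge3$, and fix $0<a_1<a_2$ with $P(a_1\le\xi_1\le a_2)=2c_0>0$. Call $y$ *regular* if $|m|,z\le K$ and two bulk conditions hold. The first is that each of the intervals $\pm[a_1,a_2]$ contains at least $c_0N$ components. The second is

$$(1-\eta)N\le\sum_{|y_j|\le\sqrt x}y_j^2\le\sum_jy_j^2\le(1+\eta)N.\tag{5}$$

For every real $b$, dominated convergence gives

$$N\ln E\exp\left(b\,\xi_1^2\,1_{|\xi_1|\le Kx}/x^2\right)=(b+o(1))\Lambda,$$

and the same holds with the cutoff $\sqrt x$. By Chernoff's bound we may therefore let $\eta\to0$ so slowly that the event "$z\le K$ and a bulk condition fails" has $\mu$-probability eventually below $e^{-C\Lambda}$ for every $C$. This remains true if one component is prescribed.

By (1), $P(|\xi_1|>Kx)\le e^{-(1-1/(2K^2))\Lambda}$. Given magnitudes $|y_j|$ obeying (5), the signs are independent, so $|m|\ge b$ has probability at most $2e^{-b^2\Lambda/(2+2\eta)}$. Hence, for fixed $0<b<1$,

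$$\mu(\text{irregular})\le e^{-(1-1/(2K^2)-o(1))\Lambda},\qquad \mu(\text{regular},\ |m|z\ge b)\le e^{-(b^2-o(1))\Lambda}.\tag{6}$$

For the second bound, use the threshold $b/z$, sum over the position of the largest component, and apply Jensen's inequality to (1).

For Gaussian inputs we take $K=3$. Then $\mu(\text{irregular})\le e^{-4\Lambda}$, and for fixed $0<m_0,z_0<3$,

$$\mu(\text{regular},\ m\ge m_0,\ z\ge z_0)=e^{-(m_0^2+z_0^2+o(1))\Lambda/2}.\tag{7}$$

The upper bound follows as before. For the lower bound, place $y_1$ just below $-z_0x$ and use that the sum of the other components is an independent Gaussian.

We now determine what a single regular example says about a site. Fix $\delta,D>0$. For $|A|\le D\Lambda$ and $0\le w\le1$, let $\langle\cdot\rangle_w$ be the average with weight $\theta(X)e^{-wS_A}$. Write $m_+=\max(m,0)$. Uniformly over regular $y$ and $0<R=\tanh h\le1-\delta$, we claim that

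$$\ln Q(R,y)=-\tfrac12\Lambda m_+^2\sinh^2h+o(\Lambda),\tag{8}$$

$$\operatorname{artanh}\langle S_i\rangle_w=h+m_+\frac{y_i}x\sinh h\cosh h+O(w)+o(1).\tag{9}$$

The sign in (9) changes when $-m_+y_i/x$ passes

$$\kappa(h)=\frac h{\sinh h\cosh h},$$

which decreases from $\kappa(0)=1$. To get learning started, we need this criterion down to the overlap $R_{\min}=\sqrt{(\ln N)/N}$. So we also claim that, for fixed $0<\epsilon\le1$ and large $N$,

$$R\ge R_{\min},\quad -m_+y_i/x\ge(1+\epsilon)\kappa(h)\quad\Longrightarrow\quad\langle S_i\rangle\le-\epsilon R/2.\tag{10}$$

To prove these claims, let $P_v$ be the product measure under which $S_j$ has mean $\tanh v_j$, where

$$v_j=a+\lambda y_j-w1_{j\in A}.$$

For $0\le\lambda=O(1/x)$, fix $a$ by $\sum\tanh v_j=NR$. Then $|\tanh a-R|\le2\lambda+w|A|/N$, and all $v_j$ are bounded. By (5), the sites with $|y_j|>\sqrt x$ or $j\in A$ number $o(N)$ and contribute $o(N)$ to $\sum y_j^2$. On all other sites $v_j=h+o(1)$. Expanding about $a$, and using Cauchy–Schwarz on $A$, gives

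$$\frac xNE_vX=-mR+(1+o(1))(1-R^2)\lambda x+O(w).\tag{11}$$

We can thus choose $\lambda\ge0$ such that $E_vX\ge0$, $\lambda E_vX=0$ and

$$\lambda x=(1+o(1))\,m_+\sinh h\cosh h+O(w).$$

On the shell, $\theta(X)e^{-wS_A}$ is proportional to $P_v(S)\psi(X)$, where $\psi(X)=\theta(X)e^{-\lambda X}$. Therefore

$$\operatorname{artanh}\langle S_i\rangle_w=v_i+\tfrac12\ln\frac{W_+}{W_-},\qquad W_\pm=E_v[1_{\rm shell}\,\psi(X)\mid S_i=\pm1].\tag{12}$$

We evaluate $W_\pm$ by a smoothed local limit argument, as in [10]. It suffices to treat subsequences along which $R$, $\gamma=\lambda\sqrt N$ and $E_vX/\sqrt N$ converge, the last two possibly to infinity.

Let $Z=\sum_{j\ne i}S_j\,(1,y_j)$. Its summands are $O(x)$, so $(Z-E_vZ)/\sqrt N$ is asymptotically Gaussian, with covariance $1-R^2$ times the identity. Call the limiting density $g$.

For $|\alpha|\le\pi/2$ and $|\beta|\le\beta_0=\pi/(4a_2)$, the characteristic function of $Z$ has modulus

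$$\prod_{j\ne i}\left(1-\frac{\sin^2(\alpha+\beta y_j)}{\cosh^2v_j}\right)^{1/2}\le e^{-cN(\alpha^2+\beta^2)}.$$

Indeed, for the components in one of the intervals $\pm[a_1,a_2]$ we have $|\alpha|+a_1|\beta|\le|\alpha+\beta y_j|\le3\pi/4$.

Add to $Z_2$ a fixed, independent, integrable variable whose characteristic function vanishes outside $[-\beta_0,\beta_0]$. By Fourier inversion, the resulting density (discrete in the first variable) is $2g_N/N$, with $g_N$ evaluated at the centred and scaled point. By dominated convergence, $g_N$ and its gradient tend uniformly on $\mathbb R^2$ to those of $g$.

In particular, the probability that $Z_1$ takes a given value and $Z_2$ lies in a given unit interval is $O(1/N)$. Since $\psi$ has total variation at most 2, the smoothing changes $W_\pm$ by $O(1/N)$. With $b_\pm=(\pm1-\tanh v_i)/\sqrt N$, we obtain

$$\frac{\sqrt N}2W_\pm=\int_0^\infty e^{-\gamma r}g_N\!\left(-b_\pm,\ r-b_\pm y_i-\frac{E_vX}{\sqrt N}\right)dr+O(N^{-1/2}).\tag{13}$$

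If $\gamma\to\infty$, both integrals are $(g(0,0)+o(1))/\gamma$. This dominates the error term because $\lambda\to0$.

If $\gamma$ is bounded, note that $g_N(-b_\pm,\cdot)\ge0$, and that its total mass converges, by the same inversion at $\beta=0$. By Scheffé's lemma it tends to $g(0,\cdot)$ in $L^1$. Since $E_vX\ge0$, the two integrals have a common positive limit.

In either case $W_+/W_-\to1$ and $W_\pm\ge1/N$. Together with (12), this proves (9).

For (8), take $w=0$ and let $P_h$ be the product measure with all fields equal to $h$. Then

$$Q\,P_h(\text{shell})=e^{\Phi}E_v[1_{\rm shell}\,\psi(X)],\qquad \Phi=(h-a)NR+\sum_j\ln\frac{\cosh v_j}{\cosh h}.$$

The probability on the left and the expectation on the right both lie between $1/N$ and 1. As a function of $\lambda$, $\Phi$ vanishes at 0 and has derivative $E_vX$. Integrating (11) gives (8).

Claim (10) follows from (9) unless $R\to0$. In that case $v_i\le-(\epsilon-o(1))R$, while $-y_i\asymp x$, $\lambda\asymp R/x$ and $\gamma\asymp R\sqrt N/x$. It remains to show that $\ln(W_+/W_-)\le o(R)$.

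If $\gamma\to\infty$, the gradient bound in (13) gives

$$W_+/W_--1=O(x/\sqrt N+\lambda)=o(R).$$

If $\gamma$ is bounded, the derivative of the integral with respect to the shift $b_\pm y_i$ tends to

$$g(0,0)-\gamma\int_0^\infty e^{-\gamma r}g(0,r)\,dr>0.$$

Passing from $b_-y_i$ to $b_+y_i$ thus lowers the integral by at least $cx/\sqrt N$. The change in the first argument contributes $O(1/(\gamma\sqrt N))$, which is $o(x/\sqrt N)$ because $R\sqrt N\to\infty$. The error term in (13) is also $o(x/\sqrt N)$. So $W_+<W_-$, and (10) is proved.

By (7) and (9), the fraction of Gaussian inputs which violate $\langle S_i\rangle\ge0$ at some site is $\exp(-(\kappa(h)+o(1))\sqrt N)$, for fixed $0<R<1$. This corrects the exponential estimate of [6]. On the dominant exceptions, the student's field $J\cdot\xi/\sqrt N$ and one component of $\xi$ are both of order $N^{1/4}$.

At small overlap the criterion has a simple meaning: after a mistake, flip a site if projecting $J$ orthogonally to $\xi$ would change the sign of that component. This never happens for binary inputs, in agreement with the treatment of that case in [6].

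We turn to the lower bounds. A rule may flip many sites at once and may move against the mean drift, so we use an exponential potential, as in [11].

Fix $0<\epsilon<1/2$ and $0<R_1<R_2<1$, and let $T\le e^{2\Lambda}$. Call a step a *move* if $y$ is regular and $A$ is neither empty nor the set of all sites. At overlap $R=\pm\tanh h$, call a move *helpful* if $\pm mz\ge(1-\epsilon)\kappa(h)$. Let $p(R)$ and $q(R)$ be the probabilities of a move and of a helpful move. Call $R$ *closed* if, at all times up to $T$,

$$q(R)\le e^{-\epsilon\Lambda}\max(p(R),1/T),\tag{14}$$

and *open* otherwise. We claim that if all overlaps with $R_1\le|R|\le R_2$ are closed, then

$$P(|R|\text{ reaches }R_2\text{ by time }T)\le2T\mu(\text{irregular})+o(1).\tag{15}$$

Put $V=e^{wN|R|/2}$, and set $V=0$ from the first irregular input on. Take $D=10/R_1^2$, and then a sufficiently small constant $w>0$. Let $V'$ be the value after one step. Replacing $A$ by its complement does not change $V'$, so we may assume $|A|\le N/2$. By the symmetry $(S,y)\to(-S,-y)$ it suffices to treat $R\ge0$.

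We use Hoeffding's inequality for sampling without replacement [12]. It states that, for every real $b$,

$$E_{\rm shell}\,e^{b(S_A-R|A|)}\le e^{b^2|A|/2}.\tag{16}$$

Let $R_1\le R\le R_2$. Since $S_A$ and $S_{A^c}$ are integers and $w\le R$,

$$V'/V=\max\left(e^{-wS_A},e^{-wS_{A^c}}\right)\le e^{-w}+e^{-RS_A}+e^{-RS_{A^c}}.\tag{17}$$

If $|A|>D\Lambda$, each of the last two terms has shell average at most $e^{-5\Lambda}$, by (16).

If $1\le|A|\le D\Lambda$, then $V'/V=e^{-wS_A}\le e^{\epsilon\Lambda/2}$. If moreover the move is not helpful, (9) gives $\langle S_i\rangle_{w'}\ge c>0$ for all $i$ and all $0\le w'\le w$. Hence

$$\ln\langle e^{-wS_A}\rangle=-\int_0^w\langle S_A\rangle_{w'}\,dw'\le-cw.$$

Adding these cases and using (14), we find for large $N$

$$E[V'/V]-1\le-c'(p-q)+qe^{\epsilon\Lambda/2}+4e^{-5\Lambda}\le1/T.$$

For $|R|<R_1$, (16) gives $EV'\le2e^{wN(R_1+w)/2}$ for every $A$. The initial value of $V$ obeys the same bound. If we stop the chain when $|R|$ reaches $R_2$, then at time $T$

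$$EV\le2e(T+1)e^{wN(R_1+w)/2}.$$

For $w<(R_2-R_1)/2$, Markov's inequality proves (15).

The lower bound in (2) follows at once. Take $T=e^{(1-5\epsilon)\Lambda}$ and $1/(2K^2)<\epsilon$. Take $R_2$ below the target overlap and so small that $\kappa\ge1-\epsilon$ on the window. A helpful move then has $|m|z\ge1-2\epsilon$, so (6) gives $q\le e^{-(1-4\epsilon)\Lambda}$. Thus (14) holds for every rule, and the right side of (15) tends to zero.

A time-independent rule faces a further obstacle. The moves it needs at large overlap are also made at smaller overlap, where they are more frequent and may do harm.

Suppose that, with Gaussian inputs, such rules reach $\tanh H<1$ with probability at least $1/2$ by time $T=e^{\tau\Lambda}$, where $\tau<2$, for infinitely many $N$. Fix a grid $h_l=lH/(n+1)$, $l=1,\dots,n$, and then a small $\epsilon$. By (15), for each $l$ there is an open overlap $R^{(l)}$ with $\operatorname{artanh}|R^{(l)}|$ within $\epsilon$ of $h_l$.

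These overlaps all have the same sign. Indeed, $Q(R,y)+Q(-R,y)=1$, so $p(R)+p(-R)=\bar p$ does not depend on $R$. Helpful moves have $\pm m\ge\kappa/6$. So (8) gives

$$p(R^{(l)})\le e^{\epsilon\Lambda}q(R^{(l)})\le\bar p\,e^{-c\Lambda}$$

for small $\epsilon$. Also by (8), increasing $|R|$ at fixed sign raises $p$ by at most a factor $e^{o(\Lambda)}$. If both signs occurred, we would get $p(R)+p(-R)<\bar p$ at the larger modulus. Applying the rule to $-y$ if necessary, we may assume that all $R^{(l)}$ are positive.

Divide the range of $(m,z)$ into $N^2$ equal boxes. For each $l$, choose a box carrying at least a fraction $N^{-2}$ of $q(R^{(l)})$. Along a subsequence, this box tends to a point $(m_l,z_l)$, and $-\Lambda^{-1}\ln q(R^{(l)})$ tends to some $F_l\le\tau+\epsilon$.

The probability of the box is bounded above by (7) and (8). Equation (8) also gives the probability of the same moves at $R^{(l-1)}$. This cannot exceed $p(R^{(l-1)})\le e^{\epsilon\Lambda}q(R^{(l-1)})$. Now let $\epsilon\to0$ along a sequence on which all these numbers converge. With $s_l=\cosh^2h_l$, the limits satisfy

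$$z_l^2+m_l^2s_l\le2F_l\le2\tau,\qquad m_lz_l\ge\kappa(h_l),\qquad F_l-F_{l-1}\ge\tfrac12m_l^2(s_l-s_{l-1}).\tag{18}$$

Since $\kappa\cosh h=u$, the first two relations give $F_l\ge u(h_l)$ and $m_l^2s_l\ge G(F_l,u(h_l))$. In the variable $s=\cosh^2h$, equation (4) reads

$$\frac{dI}{ds}=\frac{G(I,u)}{2s}.\tag{19}$$

Thus, whenever $F_l<I(h_l)$, the increment $F_l-F_{l-1}$ is at least $(s_l-s_{l-1})$ times $dI/ds$ at $s_l$. Sum these increments from the last index with $F_l\ge I(h_l)$. If there is none, start from $F_1\ge u(h_1)$, which tends to $I(0)$ as $n\to\infty$. The sums are Riemann sums for $I$, and we obtain $\tau\ge I(H)$. This proves the lower bound in (3), and $H\to\infty$ covers $R=1$.

We next construct rules which attain these bounds. Each of them flips at most one site, chosen uniformly among those where $y_i$ is smallest. The overlap is then a birth and death chain. Let $\rho(R)$ be the ratio of its downward to its upward probability.

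Exchanging $S_i$ and $S_j$ shows that $y_i\le y_j$ implies $\langle S_i\rangle\le\langle S_j\rangle$. So the flipped site has $\langle S_i\rangle\le R$, and always $\rho\le(1+R)/(1-R)$. We use two facts about such chains.

(i) If $\rho\le1$ on $[R_{\min},R^*)$, the chain reaches $R^*$ from any start after $O(N^4)$ flips on average. Indeed, the mean number of flips from level $k$ to the next is $\sum_{j\le k}(1+\rho_j)\rho_{j+1}\cdots\rho_k$. Each product of $\rho$'s is at most $\exp(3R_{\min}(NR_{\min}/2+1))\le N^2$.

(ii) If $\rho\le1-c$ on a fixed interval, the chain leaves it after $O(N)$ flips on average. By the gambler's ruin formula, it crosses a fixed subinterval downward within $e^{2\Lambda}$ steps with probability $o(1)$.

Negative overlaps cause no delay. For regular $y$ with $m$ bounded below by a positive constant and $R<0$, the shell average of $X$ is at least $m/x$, while $X\le2N$. So $Q\ge N^{-2}$. At $R=0$ we have $Q=1/2$.

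For (2), fix a small $\epsilon$. Split the expectation in (1) according to $x^2/(2\xi_1^2)$, using intervals of length $\epsilon$ that cover $[0,2]$. The remainder contributes at most $e^{-2\Lambda}$. The largest term yields a number $z_*\in[1/3,\epsilon^{-1/2}]$, depending on $N$, with

$$P(\xi_1\le-z_*x)\ge\exp\left(-\Lambda\Big(1+2\epsilon-\frac1{2z_*^2}\Big)\right).\tag{20}$$

Take $K=10\epsilon^{-1/2}$. Choose a grid $h_l=l\Delta$ so fine that $\kappa$ and $\cosh$ change by a factor of at most $1+\epsilon/2$ over a distance $2\Delta$. Put $m_l=(1+2\epsilon)\kappa(h_l)/z_*$.

In stage $l=0,1,\dots$ the rule proceeds as follows. It checks that one component satisfies $y_i\le-z_*x$ and that all others have modulus below $z_*x$. It forms $\tilde y$ by raising $y_i$ to $-z_*x$. It flips site $i$ if $\tilde y$ is regular and $m_l\le m(\tilde y)\le(1+\epsilon)m_l$.

Lowering $y_i$ can only increase $\theta(X)$ when $S_i=-1$, and only decrease it when $S_i=1$. We may therefore bound both $\rho$ and the upward probability by using $\tilde y$. By (10), $\rho\le1-cR$ whenever $R\ge R_{\min}$ and $h_{l-1}\le h\le h_{l+2}$.

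To bound the waiting time, note that dominated convergence gives, for every real $b$,

$$N\ln E\left[e^{b\xi_1/x}1_{|\xi_1|<z_*x}\right]=(b^2/2+o(1))\Lambda.$$

By the Gärtner–Ellis theorem [13], the conditions on the other $N-1$ components hold with probability at least $e^{-(m_l^2/2+o(1))\Lambda}$. Combining this with (8) and (20), the probability of a flip for $h\le h_{l+2}$ is at least

$$\exp\left(-\Lambda\Big(1+2\epsilon-\frac1{2z_*^2}+\tfrac12(1+\epsilon)^2m_l^2\cosh^2h_{l+2}+o(1)\Big)\right)\ge e^{-(1+C\epsilon)\Lambda}.$$

Here $C$ is absolute, since $\kappa\cosh h=u\le1$ and $z_*\ge1/3$.

Let each stage last $N^5e^{(1+C\epsilon)\Lambda}$ steps. By (i) and (ii), with probability $1-o(1)$ stage $l$ reaches $\tanh h_{l+2}$ and ends above $\tanh h_{l+1}$. A fixed number of stages suffices for any $R<1$. This proves (2) for such $R$.

For (3), fix $H<\infty$. By (19), $I$ is a strictly concave function of $s$. For each point $h_l$ of a fine grid in $[0,H]$, define positive numbers $m_l,z_l$ by

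$$m_l^2s_l=G(I(h_l),u(h_l)),\qquad z_l^2+m_l^2s_l=2I(h_l).$$

Then $m_lz_l=\kappa(h_l)$, and $(z_l^2+m_l^2s)/2$ is the tangent to $I$ at $s_l$. The rule flips the site of the smallest component if $y$ is regular and, for some $l$,

$$\min_iy_i\le-(1+\epsilon)z_lx,\qquad m\ge(1+\epsilon)m_l.\tag{21}$$

By (7) and (8), at overlap $\tanh h$ the $l$-th event has probability

$$\exp\left(-\tfrac12(1+\epsilon)^2(z_l^2+m_l^2\cosh^2h)\Lambda+o(\Lambda)\right).$$

There is a $\Delta>0$, independent of the grid, such that (10) applies to this event when $h\ge h_l-\Delta$ and $R\ge R_{\min}$. When $h<h_l-\Delta$, its tangent exceeds $I(h)$ by a positive constant, also independent of the grid. On a fine enough grid, the event is then rarer by a factor $e^{-c\Lambda}$ than that of the grid point nearest to $h$.

Since $e^{-c\Lambda}=o(R_{\min})$, we get $\rho\le1-c'R$ on $[R_{\min},\tanh H]$. For $\epsilon\le0.01$ and a fine grid, a flip has probability at least $e^{-(I(H)+6\epsilon)\Lambda}$ at all overlaps up to $\tanh H$. Taking $\tanh H$ slightly above the target overlap, (i) and (ii) prove (3) for $R<1$.

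Perfect learning needs one more rule, because (8)–(10) are not uniform near $R=1$. The inputs are still Gaussian, and $c_*\in[\epsilon,1.9]$ is a constant. The *final rule* acts when $0<m\le1$ and the smallest component of $y$ lies at least $\epsilon x$ below all others. It then flips that site with probability

$$\exp\left(-\Lambda(c_*-\epsilon\sqrt m)\right).\tag{22}$$

Fix $S$ with $d$ wrong sites, where $1\le d\le\delta N$, and let $Y$ be the sum of $y_j$ over them. We show that for small $\delta=\delta(\epsilon)$ the final rule has upward probability at least $e^{-(c_*+\epsilon)\Lambda}$, and that $\rho\le1/2$.

For the first bound, let one wrong site have $y_i\in[-2\epsilon x-1,-2\epsilon x]$. This has probability $e^{-(2\epsilon^2+o(1))\Lambda}$. With conditional probability at least $c/\sqrt N$, the other wrong sites have a sum in $[-\sqrt N,0]$, the total sum lies in $[-1,0)$, and all other components have modulus at most $\epsilon x$. Then $X=\sum y_j-2Y>0$, and the rule acts.

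For the second bound, note that $X>0$ implies $2Y<-mN/x$. Since $Y$ has variance $d$ under $\mu$,

$$\mu\left(X>0,\ m>5\sqrt{d/N}\right)\le e^{-3\Lambda}.\tag{23}$$

Consider any other input with $X>0$ on which a correct site $j$ may be flipped, and fix a wrong site $i$. Exchange $y_i$ and $y_j$, and then subtract $\epsilon x/N$ from every component. The exchange raises $X$ by at least $2\epsilon x$, and the shift lowers it by at most $\epsilon x$. So the image has $X>0$, and the rule acts on it at site $i$.

This map is injective and preserves volume. It multiplies the Gaussian density by at least $1/2$. It raises $m$ by $\epsilon/\Lambda$, to at most $6\sqrt{d/N}\le1$. It therefore multiplies (22) by at least $\exp(\epsilon^2(N/d)^{1/4}/5)$, which exceeds $8N/d$ for small $\delta$. Summing over sites, the upward probability is at least four times the downward one, apart from the negligible term (23). Hence $\rho\le1/2$.

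For (2) at $R=1$, first reach overlap $1-\delta$. Then run the final rule with $c_*=\epsilon$ and apply (ii).

For (3) at $R=1$, take $c_*=I(\infty)+8\epsilon$ and $\tanh H=1-2\delta$. At each step, choose between (21) and the final rule by a fair coin. Up to $\tanh H$, the final rule makes a fraction $e^{-c\Lambda}$ of the flips at most. Above $\tanh H$, (10) applies to every flip made by (21), up to any fixed overlap below 1. Once $5\sqrt{d/N}<\min_lm_l$, those flips are negligible by (23).

Thus $\rho\le1$ on $[R_{\min},1)$, and flips have probability at least $\frac12e^{-(I(\infty)+9\epsilon)\Lambda}$ at every $R<1$. So (i) applies. Both rules act only on mistakes, so $J=B$ is absorbing. This completes the proofs of statements 1 and 2.

Finally, consider a noisy teacher. A very surprising label is now best explained by the noise. A similar loss of the information in rare tails was found for biased halfspaces in [14].

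The weight $\theta(X)$ becomes $\nu+(1-2\nu)\theta(X)$, which lies in $[\nu,1]$. We may assume that the target overlap $R_2$ is below 1. Use the potential $V$ with $R_1=R_2/2$ and $w=R_2/8$. On the window, (16) and (17) give

$$\langle V'/V\rangle\le e^{-w}+2\nu^{-1}e^{-R_1^2|A|/2}\le1$$

for $n_0<|A|\le N/2$, where $n_0$ is a constant.

For $1\le|A|\le n_0$, (16) shows that the unweighted shell average of $V'/V$ is at most $e^{-wR_1/2}$. Outside an event of probability $e^{-c(\delta)N}$, we have

$$\sum y_j^2\ge N/2,\qquad \Big|\sum y_j\Big|\le N/2,\qquad \max|y_j|\le\delta\sqrt N.$$

A sum sampled without replacement is asymptotically normal if the sampling fraction stays away from 0 and 1 and $\max(y_j-\bar y)^2=o(\sum(y_j-\bar y)^2)$, where $\bar y$ is the mean component [15]. So, given the spins in $A$, the distribution function of $X$ is uniformly close to a normal one for small $\delta$ and large $N$.

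Its variance is at least $cN$. Changing the spins in $A$ shifts the mean by $O(n_0\delta\sqrt N)$ and changes the variance by a factor $1+o(1)$. The weighted and unweighted laws of these spins are therefore arbitrarily close when $\delta$ is small, and again $\langle V'/V\rangle\le1$. The proof of (15) now bounds the probability of reaching $R_2$ in $T$ steps by $O(Te^{-cN})$. This proves statement 3.

We have treated only symmetric rules with two states per synapse and one example per update. How the exponent changes when a few hidden states or small batches are allowed remains open.
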